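# A Short Proof of Asymptotic Normality for Generalized Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score matching fits a model without evaluating its normalizing constant. Xu, Scealy, Wood and Zou stated a central limit theorem for the resulting estimator with independent, not necessarily identically distributed, continuous or ordinal responses. We give a short, self-contained proof. The gradient of the objective is expanded once, at an explicit point, and one convexity inequality places the estimator within $o_p(n^{-1/2})$ of that point. No preliminary consistency argument, rate argument or fixed-point theorem is needed. We also repair the statement: two conditions are misprinted, and the minimizer has to be localized. For ordinal data, two of the four conditions are then redundant. For continuous data, the original argument uses an integrability property that was not assumed, and we show that the theorem is false without such a property.

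## 1. Introduction

When a density is specified only up to a factor that depends on the parameter, its likelihood may be out of reach. Hyvärinen [7] avoided this factor by comparing the model and the true distribution through the derivatives of their log densities with respect to the data. Xu, Scealy, Wood and Zou [15] developed a version for ordinal data and a common limit theory for both versions. Their central result, Theorem 3 of [15], says that the estimator is asymptotically normal with a sandwich covariance matrix. Their tests for independent data are derived from it.

This article provides (i) a short proof of that theorem, (ii) a short proof of the identity on which the ordinal case rests, and (iii) a corrected statement, with examples showing that the corrections are needed.

On (i), the proof is omitted in [15], which refers to Fan and Li [5] and Zou et al. [16]. That route, like the classical one of Cramér [3] (see [13, Section 5.6]), has two stages. One first locates a solution of the estimating equation near the true value, and then expands the equation at this implicitly defined point. Kuchibhotla [11] obtains the solution from Banach's fixed-point theorem. Spokoiny [12] proves a localization theorem and then an expansion. The closest argument is that of Hjort and Pollard [6], from whom we take the idea of comparing the estimator with the minimizer of a quadratic approximation. They treat convex objectives, using a lemma on uniform convergence of convex processes and a lemma on nearness of minimizers.

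Here the comparison is made by the textbook inequality that bounds the distance to a minimizer by the size of the gradient [1, Section 9.1.2]. We apply it at the Newton point, the theoretical counterpart of the one-step estimator [13, Section 5.7]. This point is explicit, so its rate is known in advance and the localization stage disappears. Consistency, rate and linearization all come from the two displays (9) and (10) below. The ingredients are classical, and the simplification lies in how they are combined.

On (ii), the ordinal loss is, up to a constant, a sum of Brier scores [2] over pairs of neighbouring values. Its decomposition is therefore the bias–variance identity for a Bernoulli variable. Dawid, Lauritzen and Parry [4] read Hyvärinen's ratio matching [8] in this way. In this form the loss is the graph ratio-matching score of Kanamori and Takenouchi [9, Section 5.3], applied to the integer lattice.

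On (iii), the conditions as printed contradict one another, so the literal statement is vacuous. We prove the intended statement. In the ordinal case we add no hypothesis and remove two. In the continuous case we add uniform integrability of the Hessians, which is weaker than a bound used in the argument of [15] and cannot be omitted. All numbering refers to the arXiv text of [15]; we have not compared it with the journal version.

Sections 2 and 3 define the two objectives, Section 4 states the limit theorems, and Section 5 gives the examples. Section 6 concludes, and Section 7 contains the proofs.

## 2. Score Matching for Continuous Responses

Throughout, $y_1,y_2,\ldots$ are independent, $y_i$ has density or mass function $q_i$, and the model is $p_i(\cdot\mid\theta)$ with $\theta\in\Theta\subset\mathbb R^p$. Derivatives with respect to the data carry a subscript $y$; all others are with respect to $\theta$. Norms are Euclidean or operator norms.

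For responses in $\mathbb R^d$, the score matching loss is
$$
\rho_i(\theta)=2\Delta_y\log p_i(y_i\mid\theta)+\|\nabla_y\log p_i(y_i\mid\theta)\|^2 .
$$
As in [7, 15], we assume throughout that the data gradients of $\log p_i$ and $\log q_i$ are square integrable and that integration by parts leaves no boundary term. That is, $\mathrm E\,\Delta_y\log p_i=-\mathrm E(\nabla_y\log p_i)^\top\nabla_y\log q_i$. Completing the square gives
$$
\mathrm E\rho_i(\theta)=\mathrm E\|\nabla_y\log p_i(y_i\mid\theta)-\nabla_y\log q_i(y_i)\|^2+C_i, \tag{1}
$$
where $C_i$ does not depend on $\theta$.

## 3. Generalized Score Matching for Ordinal Responses

Label the ordered values of each coordinate by consecutive integers. The sample space is then a set $\mathcal D\subset\mathbb Z^d$, outside which all mass functions are zero. Let $e_j$ be the $j$th unit vector. For fixed $i$ and $\theta$, put
$$
a_j(z)=\frac{p_i(z\mid\theta)}{p_i(z\mid\theta)+p_i(z+e_j\mid\theta)},\qquad
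b_j(z)=\frac{q_i(z)}{q_i(z)+q_i(z+e_j)},
$$
reading $0/0$ as any fixed number in $[0,1]$. These are the ratios of neighbouring probabilities after the transformation $t(u)=1/(1+u)$ used in [15]. The population objective of [15] is $n^{-1}\sum_iD_i(\theta)$, where
$$
D_i(\theta)=\mathrm E\sum_{j=1}^d\Big[\{a_j(y_i)-b_j(y_i)\}^2+\{a_j(y_i-e_j)-b_j(y_i-e_j)\}^2\Big].
$$
The corresponding loss is $\rho_i(\theta)=\sum_j\{a_j(y_i)^2+a_j(y_i-e_j)^2-2a_j(y_i)\}$. Equivalently,
$$
\rho_i(\theta)+d=\sum_{j=1}^d\Big[\{1-a_j(y_i)\}^2+a_j(y_i-e_j)^2\Big]\in[0,2d]. \tag{2}
$$

The next result gives Theorems 1 and 2 of [15] together with their multivariate versions.

**Theorem 1.** *We have $\mathrm E\rho_i(\theta)=D_i(\theta)+C_i$, where $C_i$ does not depend on $\theta$. If $q_i>0$ on $\mathcal D$ and $\mathcal D$ is connected by unit steps, then $D_i(\theta)=0$ if and only if $p_i(\cdot\mid\theta)=q_i$.*

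## 4. Limit Theory for Score Matching Estimators

### 4.1. Conditions for the Limit Theorems

From now on the model is correct: $q_i=p_i(\cdot\mid\theta_0)$ for all $i$. For either type of response, define
$$
\hat d(\theta)=\frac1n\sum_{i=1}^n\rho_i(\theta),\qquad g_i=\nabla\rho_i(\theta_0),\qquad H_i=\nabla^2\rho_i(\theta_0),\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^ng_i .
$$
Let $\mathcal B\subset\Theta$ be an open set containing $\theta_0$. Below, $M_{1i}$ and $M_{2i}$ denote functions of $y_i$.

**(C1)** Each $\rho_i(\theta)$, $\theta\in\mathcal B$, is integrable. Almost surely, the first partial derivatives of $\rho_i$ exist on $\mathcal B$ and are bounded there by $M_{1i}$, where $\sup_i\mathrm EM_{1i}<\infty$.

**(C2)** $n^{-1}\sum_{i\le n}\mathrm EH_i\to\mathcal I$ and $\operatorname{Cov}(S_n)\to\mathcal J$, where $\mathcal I$ and $\mathcal J$ are positive definite.

**(C3)** For some $\delta>0$, $n^{-1-\delta/2}\sum_{i\le n}\mathrm E\|g_i\|^{2+\delta}\to0$.

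**(C4)** Almost surely, the third partial derivatives of $\rho_i$ exist on $\mathcal B$ and are bounded there by $M_{2i}$, where $\sup_i\mathrm EM_{2i}^{2+\delta}<\infty$ for some $\delta>0$.

**(C5)** The variables $\|H_i\|$, $i\ge1$, are uniformly integrable.

Conditions (C1)–(C4) are those of [15], with its constants $m_1,m_2$ read as bounds uniform in $i$, and with two misprints corrected.

* In [15], $\mathcal I$ is the limit of *minus* the expected Hessian. That matrix cannot be positive definite, because $\theta_0$ minimizes the expected loss. Reversing the sign does not change the sandwich matrix.
* In [15], the factor in (C3) is $n^{-1}$. By Jensen's inequality, this would force $n^{-1}\sum_i\mathrm E\|g_i\|^2\to0$ and hence $\mathcal J=0$. Our (C3) is the usual Lyapunov condition, and is weaker than the printed one.

Condition (C5) is not listed in [15], but the proof of Proposition 2 there uses the stronger bound $\sup_i\mathrm E\|H_i\|^2<\infty$, attributing it to (C4). Proposition 1 below shows that this is justified for ordinal data. For continuous data, (C5) holds whenever the $M_{1i}$ are uniformly integrable, as they are in the identically distributed case. Example 5.2 shows that it does not follow from (C1)–(C4).

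### 4.2. Asymptotic Normality

The conditions describe $\hat d$ only near $\theta_0$, so they cannot control an unrestricted minimizer (Example 5.1). The argument invoked in [15] likewise produces a local minimizer. We therefore minimize over a fixed ball $B=\{\theta:\|\theta-\theta_0\|\le r\}$, with minimizers chosen measurably, and then say when the restriction is immaterial.

**Theorem 2.** *For ordinal responses, assume (C2) and (C4). For continuous responses, assume (C1)–(C5). For every sufficiently small fixed $r>0$, any minimizer $\hat\theta$ of $\hat d$ over $B$ satisfies*
$$
\sqrt n(\hat\theta-\theta_0)=-\mathcal I^{-1}S_n+o_p(1)\ \xrightarrow{d}\ N(0,\mathcal K),\qquad \mathcal K=\mathcal I^{-1}\mathcal J\mathcal I^{-1}. \tag{3}
$$
*With probability tending to one, $\hat\theta$ is interior to $B$ and is the only stationary point of $\hat d$ in $B$. Consequently (3) holds for every consistent sequence of local or global minimizers, and for the global minimizer whenever $\hat d$ is convex on a convex set $\Theta$.*

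### 4.3. Hypothesis Testing

Split $\theta=(\theta_1^\top,\theta_2^\top)^\top$ with $\theta_1\in\mathbb R^\ell$, and partition vectors and matrices accordingly. Consider ${\rm H}_0:\theta_1=\theta_{01}$. If $\ell=p$, terms with a subscript 2 are omitted. Put
$$
\hat{\mathcal I}=\nabla^2\hat d(\hat\theta),\qquad
\hat{\mathcal J}=\frac1n\sum_{i=1}^n\nabla\rho_i(\hat\theta)\nabla\rho_i(\hat\theta)^\top,\qquad
\hat{\mathcal K}=\hat{\mathcal I}^{-1}\hat{\mathcal J}\hat{\mathcal I}^{-1}.
$$

**Corollary 1.** *Under the conditions of Theorem 2, $\hat{\mathcal K}\xrightarrow{p}\mathcal K$. Under ${\rm H}_0$, the Wald statistic $n(\hat\theta_1-\theta_{01})^\top(\hat{\mathcal K}_{11})^{-1}(\hat\theta_1-\theta_{01})$ converges in distribution to $\chi^2_\ell$.*

Next, let $\tilde\theta$ minimize $\hat d$ over $B\cap\{\theta_1=\theta_{01}\}$, and let $T_c=2n\{\hat d(\tilde\theta)-\hat d(\hat\theta)\}$. The sign of $T_c$, like that of $\mathcal I$, is opposite to the one in [15]. Define
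$$
V=\mathcal I_{11}-\mathcal I_{12}\mathcal I_{22}^{-1}\mathcal I_{21},\qquad
G=\big(\mathrm{Id}_\ell,\ -\mathcal I_{12}\mathcal I_{22}^{-1}\big),\qquad
\mathcal A=G\mathcal JG^\top .
$$
The following is Theorem 4 of [15].

**Theorem 3.** *Under the conditions of Theorem 2 and ${\rm H}_0$, $T_c\xrightarrow{d}\sum_{m=1}^\ell\lambda_mZ_m^2$. Here the $Z_m$ are independent standard normal variables, and the $\lambda_m$ are the eigenvalues of $\mathcal A^{1/2}V^{-1}\mathcal A^{1/2}$.*

## 5. Examples on the Scope of the Conditions

These examples are not used in the proofs.

**Example 5.1 (the minimizer must be localized).** Take the model $N_2(\mu(\theta),\mathrm{Id}_2)$ with $\theta\in\mathbb R$ and $\theta_0=0$. Let $\mu$ be a smooth curve with $\mu(\theta)=(\theta,0)$ for $|\theta|\le1$, $\mu(\theta)=(0,\theta-3)$ for $|\theta-3|\le1$, and $\|\mu(\theta)\|\ge1$ elsewhere. Conditions (C1)–(C5) hold, and $\hat d(\theta)$ equals $\|\bar y-\mu(\theta)\|^2$ plus a term free of $\theta$.

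If $\|\bar y\|<1/2$ and the coordinates of $\bar y$ satisfy $|\bar y_2|>|\bar y_1|$, the unique global minimizer is $3+\bar y_2$. This event has probability tending to $1/2$. Deleting the point 3 from $\Theta$ makes $\theta_0$ identifiable and does not affect the conclusion.

**Example 5.2 (Condition (C5) cannot be omitted).** We use the known insensitivity of score matching to regions of very low density [10, 14]. Let $\phi$ be the standard normal density. Let $F$ be a smooth, compactly supported function equal to 1 on $[0,1]$. Let $k$ be a smooth probability density supported in $(0,1)$, and put $k_i(y)=2^ik(2^iy)$. Define
$$
q_i=\frac{c_i\phi}{1+\phi k_i},\qquad u_i=\frac F\phi+k_i,\qquad
p_i(y\mid\theta)\propto q_i(y)\exp\Big\{\theta\int_{-\infty}^yu_i\Big\},\qquad\theta_0=0 .
$$
The normalizing constants satisfy $1\le c_i\le2$ and $c_i\to1$. The densities are smooth and positive with Gaussian tails, so (1) holds. Since $u_iq_i=c_iF$ and $F'k_i=0$,
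$$
\rho_i(\theta)=\rho_i(0)+2\theta\,\frac{(u_iq_i)'}{q_i}(y_i)+\theta^2u_i(y_i)^2
=\rho_i(0)+2\theta\,\frac{F'}{\phi}(y_i)+\theta^2u_i(y_i)^2 .
$$
Put $\alpha=\int F^2/\phi$ and $\beta=\int(F')^2/\phi$, both positive. The $g_i$ are uniformly bounded and centred, with $\mathrm Eg_i^2=4c_i\beta$. Also $\mathrm EH_i=2c_i\int Fu_i=2c_i(\alpha+1)$, and the third derivatives vanish. Thus (C1)–(C4) hold with $\mathcal B=(-1,1)$, and $\mathcal K=\beta/(\alpha+1)^2$.

However, $\mathrm P\{k_i(y_i)\ne0\}\le2^{-i}$. By the Borel–Cantelli lemma, almost surely $H_i=2(F/\phi)(y_i)^2$ for all large $i$. The variables on the right are independent and uniformly bounded, with means tending to $2\alpha$. Hence $n^{-1}\sum_iH_i\xrightarrow{p}2\alpha$, and the unique minimizer of the quadratic $\hat d$ satisfies
$$
\sqrt n\,\hat\theta=-\frac{S_n}{n^{-1}\sum_iH_i}\xrightarrow{d}N(0,\beta/\alpha^2)\ne N(0,\mathcal K).
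$$

In [15], the envelope in (C1) is a single function $M_1$ evaluated at $y_i$. To meet this requirement too, translate the $i$th model by $2^i$ and take $M_1(y)=C+4\sum_jk_j(y-2^j)^2$ with $C$ large. In $\mathrm EM_1(y_i)$, the summand $j=i$ has mean $\int k_i^2q_i\le2$, because $q_i\le2/k_i$. A summand $j\ne i$ has mean at most $2^{j+1}\phi(2^{j-2})\int k^2$, which is summable in $j$. So $\sup_i\mathrm EM_1(y_i)<\infty$.

## 6. Conclusion

Once the objective is strongly convex near $\theta_0$, its minimizer is close to any nearby point at which the gradient is small, and the Newton point is such a point. This one observation gives the central limit theorem for both types of response, and the two tests follow from it. We have not considered the separate test for spatial auto models in Theorem 5 of [15].

## 7. Technical Details

Fix $s>0$ such that the closed ball of radius $2s$ about $\theta_0$ lies in $\mathcal B$. On that ball, (C4) and the mean value theorem give
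$$
\|\nabla^2\rho_i(\theta)-\nabla^2\rho_i(\theta')\|\le L_i\|\theta-\theta'\|,\qquad L_i=p^{3/2}M_{2i}. \tag{4}
$$
The $L_i$ have bounded moments of order $2+\delta$, so they are uniformly integrable.

### 7.1. Auxiliary Results

We first record a standard weak law of large numbers.

**Lemma 1.** *For each $n$, let $X_{n1},\ldots,X_{nn}$ be independent. Suppose that $\sum_i\mathrm E|X_{ni}|\le C$ and that $\sum_i\mathrm E|X_{ni}|1\{|X_{ni}|>\varepsilon\}\to0$ for every $\varepsilon>0$. Then $\sum_i(X_{ni}-\mathrm EX_{ni})\xrightarrow{p}0$ and $\sum_iX_{ni}^2\xrightarrow{p}0$. The hypotheses hold for $X_{ni}=W_i/n$ if the $W_i$ are independent and uniformly integrable.*

*Proof.* The sum of the $|X_{ni}|$ that exceed $\varepsilon$ tends to zero in $L^1$. The truncated variables $X_{ni}1\{|X_{ni}|\le\varepsilon\}$ have second moments summing to at most $C\varepsilon$. Apply the inequalities of Chebyshev and Markov, and let $\varepsilon\downarrow0$. The last assertion follows from the definition of uniform integrability. ∎

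The next proof is the classical interpolation between a function and a higher derivative.

**Proposition 1.** *Assume (C4). For ordinal responses, (C1), (C3) and (C5) hold, with a smaller $\mathcal B$ in (C1). For continuous responses, (C5) holds if (C1) holds with uniformly integrable $M_{1i}$.*

*Proof.* Let $\omega_i$ be the oscillation of $\rho_i$ on the ball of radius $2s$. For $\|\theta-\theta_0\|\le s$ and a unit vector $v$, (4) gives
$$
\Big|\rho_i(\theta\pm sv)-\rho_i(\theta)\mp s\,v^\top\nabla\rho_i(\theta)-\tfrac{s^2}2v^\top\nabla^2\rho_i(\theta)v\Big|\le L_is^3/6 .
$$
Adding and subtracting the two expansions yields
$$
\|\nabla\rho_i(\theta)\|+\|\nabla^2\rho_i(\theta)\|\le C_s(\omega_i+L_i), \tag{5}
$$
where $C_s$ depends only on $s$. In the ordinal case $\omega_i\le2d$ by (2), so the right side of (5) has bounded moments of order $2+\delta$. This gives all three conditions. In the continuous case, use $\omega_i\le4s\sqrt p\,M_{1i}$. ∎

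Thus (C1)–(C5) all hold under either set of hypotheses in Theorem 2.

**Proposition 2.** *Assume (C1)–(C5), and put $L=1+\sup_i\mathrm EL_i$. Then*
$$
S_n\xrightarrow{d}N(0,\mathcal J),\qquad \nabla^2\hat d(\theta_0)\xrightarrow{p}\mathcal I,\qquad \mathrm P\Big(n^{-1}\sum_{i\le n}L_i\le L\Big)\to1. \tag{6}
$$

*Proof.* By (1) or Theorem 1, $\mathrm E\rho_i(\theta)$ is smallest at $\theta_0$. Condition (C1) permits differentiation under the expectation, so $\mathrm Eg_i=0$. For independent centred vectors, (C2) and (C3) are the hypotheses of Lyapunov's central limit theorem, which gives the first limit. The other two are Lemma 1, applied to the entries of $H_i/n$ and to $L_i/n$. ∎

### 7.2. Proofs of the Main Results

*Proof of Theorem 1.* For each pair $(z,j)$, abbreviate $a=a_j(z)$, $b=b_j(z)$ and $w=q_i(z)+q_i(z+e_j)$. Then $q_i(z)=wb$ and $q_i(z+e_j)=w(1-b)$. Take expectations in (2) and collect the nonnegative terms belonging to each pair:
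$$
\mathrm E\rho_i(\theta)+d=\sum_{z,j}w\{b(1-a)^2+(1-b)a^2\}=\sum_{z,j}w(a-b)^2+\sum_{z,j}w\,b(1-b). \tag{7}
$$
The first sum on the right is $D_i(\theta)$. The second is finite and free of $\theta$.

Under the further hypotheses, $D_i(\theta)=0$ forces $p_i/q_i$ to take the same value at neighbouring points of $\mathcal D$. This ratio is then constant, and it equals one because both functions sum to one. The converse is immediate. ∎

*Proof of Theorem 2.* Let $\lambda$ be the smallest eigenvalue of $\mathcal I$, and take $0<r\le\min\{s,\lambda/(4L)\}$. Define the Newton point
$$
\theta^*=\theta_0+h,\qquad h=-\mathcal I^{-1}\nabla\hat d(\theta_0)=-n^{-1/2}\mathcal I^{-1}S_n=O_p(n^{-1/2}). \tag{8}
$$
By (4) and (6), the following event has probability tending to one: $\theta^*\in B$, $\|\nabla^2\hat d(\theta_0)-\mathcal I\|\le\lambda/4$, and $\nabla^2\hat d$ is $L$-Lipschitz on $B$. We work on this event, where $\nabla^2\hat d\succeq(\lambda/2)\mathrm{Id}_p$ throughout $B$.

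Since $\nabla\hat d(\theta_0)=-\mathcal Ih$, Taylor's formula gives
$$
\|\nabla\hat d(\theta^*)\|\le\|\nabla^2\hat d(\theta_0)-\mathcal I\|\,\|h\|+\tfrac L2\|h\|^2=o_p(n^{-1/2}). \tag{9}
$$
Since $\hat\theta$ minimizes $\hat d$ over $B$, the lower bound on the Hessian gives
$$
0\ge\hat d(\hat\theta)-\hat d(\theta^*)\ge-\|\nabla\hat d(\theta^*)\|\,\|\hat\theta-\theta^*\|+\tfrac\lambda4\|\hat\theta-\theta^*\|^2. \tag{10}
$$
Hence $\|\hat\theta-\theta^*\|\le(4/\lambda)\|\nabla\hat d(\theta^*)\|=o_p(n^{-1/2})$. Together with (6) and (8), this proves (3).

In particular, $\hat\theta$ is interior to $B$ with probability tending to one. It is then a stationary point, and the only one in $B$ by strict convexity. Any consistent sequence of minimizers therefore coincides with it with probability tending to one. If $\hat d$ is convex on $\Theta$, this strict local minimizer is the unique global one. ∎

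*Proof of Corollary 1.* By (3), (4) and (6), $\hat{\mathcal I}\xrightarrow{p}\mathcal I$. For each fixed $v$, the array $(v^\top g_i)^2/n$ satisfies the hypotheses of Lemma 1 by (C2) and (C3). Hence $n^{-1}\sum_ig_ig_i^\top\xrightarrow{p}\mathcal J$. The variables $W_i=\|H_i\|+rL_i$ are uniformly integrable, so (3), (4) and Lemma 1 give
$$
\frac1n\sum_i\|\nabla\rho_i(\hat\theta)-g_i\|^2\le n\|\hat\theta-\theta_0\|^2\sum_i(W_i/n)^2=o_p(1).
$$
The Cauchy–Schwarz inequality now yields $\hat{\mathcal J}\xrightarrow{p}\mathcal J$. Both assertions follow from (3) and Slutsky's theorem. ∎

*Proof of Theorem 3.* Apply Theorem 2 to the submodel $\theta_1=\theta_{01}$. The same $r$ is admissible, because the smallest eigenvalue of $\mathcal I_{22}$ is at least $\lambda$. We obtain $\sqrt n(\tilde\theta_2-\theta_{02})=-\mathcal I_{22}^{-1}S_{n2}+o_p(1)$.

For any $z=O_p(1)$, Taylor's formula with (4) and (6) gives
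$$
2n\{\hat d(\theta_0+z/\sqrt n)-\hat d(\theta_0)\}=2S_n^\top z+z^\top\mathcal Iz+o_p(1).
$$
Evaluate this at the two estimators and subtract:
$$
T_c=S_n^\top\mathcal I^{-1}S_n-S_{n2}^\top\mathcal I_{22}^{-1}S_{n2}+o_p(1)=(GS_n)^\top V^{-1}(GS_n)+o_p(1).
$$
The second equality is the formula for the inverse of a partitioned matrix. Since $GS_n\xrightarrow{d}N(0,\mathcal A)$, diagonalizing $\mathcal A^{1/2}V^{-1}\mathcal A^{1/2}$ gives the stated limit. ∎

## References

[1] S. Boyd, L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[2] G. W. Brier, Verification of forecasts expressed in terms of probability, *Monthly Weather Review* 78 (1950) 1–3.

[3] H. Cramér, *Mathematical Methods of Statistics*, Princeton University Press, 1946.

[4] A. P. Dawid, S. Lauritzen, M. Parry, Proper local scoring rules on discrete sample spaces, *Ann. Statist.* 40 (2012) 593–608.

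[5] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, *J. Amer. Statist. Assoc.* 96 (2001) 1348–1360.

[6] N. L. Hjort, D. Pollard, Asymptotics for minimisers of convex processes, 1993, arXiv:1107.3806.

[7] A. Hyvärinen, Estimation of non-normalized statistical models by score matching, *J. Mach. Learn. Res.* 6 (2005) 695–709.

[8] A. Hyvärinen, Some extensions of score matching, *Comput. Statist. Data Anal.* 51 (2007) 2499–2512.

[9] T. Kanamori, T. Takenouchi, Graph-based composite local Bregman divergences on discrete sample spaces, arXiv:1604.06568.

[10] F. Koehler, A. Heckett, A. Risteski, Statistical efficiency of score matching: the view from isoperimetry, arXiv:2210.00726.

[11] A. K. Kuchibhotla, Deterministic inequalities for smooth M-estimators, arXiv:1809.05172.

[12] V. Spokoiny, Sharp bounds in perturbed smooth optimization, arXiv:2505.02002.

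[13] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[14] L. Wenliang, D. J. Sutherland, H. Strathmann, A. Gretton, Learning deep kernels for exponential family densities, arXiv:1811.08357.

[15] J. Xu, J. L. Scealy, A. T. A. Wood, T. Zou, Generalized score matching, arXiv:2303.08987; *J. Multivariate Anal.* 210 (2025) 105473.

[16] T. Zou, R. Luo, W. Lan, C.-L. Tsai, Network influence analysis, *Statist. Sinica* 31 (2021) 1727–1748.
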